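# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR CONTOURS OF SAMPLE DEPTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contour convergence theorem of Zuo and Serfling concerns a depth function that vanishes at infinity and sample versions that converge to it almost surely, uniformly on bounded sets. It asserts that the sample trimmed regions are eventually enclosed between nearby population regions, and that they converge at levels of probability zero. Here the theorem is corrected and derived from one estimate on one ball. The inner inclusion and the convergence (up to null sets) are proved under the original hypotheses, uniformly in the level. The outer inclusion is false under those hypotheses alone. It is proved when the depth is not identically zero and the sample regions are connected, as they are under monotonicity from a deepest point. A necessary and sufficient condition for it is also given.

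## 1. Introduction.

A depth function $D$ ranks the points of $\mathbf R^d$ by their centrality in a distribution $P$. Its contours bound the regions $\{x: D(x)\ge\alpha\}$, which are estimated by the corresponding regions of a sample depth $D_n$. For general background, see Liu, Parelius and Singh (1999) and Zuo and Serfling (2000a).

Consistency of these estimates was studied for the halfspace depth by Nolan (1992) and Donoho and Gasko (1992), among others, and for general depths, chiefly in elliptical models, by He and Wang (1997). Theorem 4.1 of Zuo and Serfling (2000b), the subject of this note, treats general depths and arbitrary distributions. Dyckerhoff (2016, Theorem 4.4) shows that its inclusions, uniform convergence on compact sets and uniform convergence on $\mathbf R^d$ are equivalent for upper semicontinuous depths that are monotone on rays. If uniform convergence on the whole space is known, the inclusions follow at once from the triangle inequality. Recent work on particular depths starts from such convergence [Louvet and Paindaveine (2026), Molchanov and Nagy (2026)]. The difficulty in the general theorem is that convergence is assumed only on bounded sets.

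In Section 3 we state the theorem in corrected form (Theorem 3.1). A correction is unavoidable, because the last inclusion in the printed statement is false without a further condition (Example 3.1). We prove that inclusion when $D\not\equiv0$ and the sample regions are connected. This covers every nonzero depth whose sample versions are monotone from a deepest point. We also prove it under a boundedness condition that is necessary (Proposition 3.1), and so in every case where it holds for all levels and tolerances. The other assertions are proved under the original hypotheses, with convergence of regions understood up to $P$-null sets, as in the original proof.

The proof takes a large ball and compares $D_n$ with $D$ on it. The boundary sphere then keeps the connected sample regions inside the ball. No continuity of either function, and no earlier result on depth, is used. Both ingredients are familiar elsewhere. Connectedness is used to keep level sets bounded in variational analysis [Rockafellar and Wets (1998), Chapters 4 and 7]. Enclosing a symmetric difference in a band around the level is standard in level set estimation [Cuevas, González-Manteiga and Rodríguez-Casal (2006), Rigollet and Vert (2009)].

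Section 2 fixes notation. Appendix A contains the proofs, and Appendix B checks the added conditions for some common sample depths.

## 2. Depth functions and their trimmed regions.

Liu (1990) and Zuo and Serfling (2000a) ask four things of a depth $D(\cdot;F)$.

**P1.** It is unchanged when the same nonsingular affine map is applied to the point and to $F$.

**P2.** It is largest at the center of a symmetric $F$.

**P3.** If $\theta$ is a deepest point, it is nonincreasing along each ray from $\theta$.

**P4.** It tends to zero at infinity.

We do not assume these except where stated. Throughout, $P$ is a Borel probability measure on $\mathbf R^d$, $D:\mathbf R^d\to[0,\infty)$ is a Borel function, and the $D_n:\mathbf R^d\to[0,\infty)$ are Borel functions depending on the sample.

DEFINITION 2.1. For real $\beta$, the *population* and *sample trimmed regions* are
$$D^\beta=\{x: D(x)\ge\beta\},\qquad D_n^\beta=\{x: D_n(x)\ge\beta\}.$$

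To treat fixed and varying levels together, let $A\subset[0,\infty)$ be nonempty and compact. For $\alpha\in A$, let $\alpha_n=\alpha_n(\alpha)$ be real numbers, possibly random, such that
$$\sup_{\alpha\in A}|\alpha_n-\alpha|\to0\quad\text{a.s.}$$
The cases considered by Zuo and Serfling (2000b) are $A=\{\alpha\}$ and $A=[0,\alpha_0]$ with $\alpha_0<1$. We write $\partial B$ and $B^c$ for the boundary and complement of $B$, and $\triangle$ for symmetric difference.

## 3. Convergence of sample depth contours.

The original hypotheses are:

**(C1)** $D(x)\to0$ as $\|x\|\to\infty$.

**(C2)** For each bounded set $S$, $\sup_S|D_n-D|\to0$ a.s.

For the outer inclusion only, we need one of the following.

**(C3)** $D\not\equiv0$ and, a.s. for all large $n$, the regions $D_n^\beta$, $\beta>0$, are connected.

**(C4)** Almost surely, for each $\beta>0$ some bounded set contains $D_n^\beta$ for all large $n$.

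If $D_n$ has a deepest point and satisfies P3, each nonempty $D_n^\beta$ is a union of segments issuing from that point, and so is connected. Thus (C3) holds for all such sample depths when $D\not\equiv0$. Condition (C4) accommodates the sample simplicial depth, which may violate P3 (see Appendix B).

**THEOREM 3.1.** *Assume* (C1) *and* (C2). *With probability one, the following hold.*

(i) *Let $0\le\delta<\varepsilon$. There is an $N$ such that, for all $n\ge N$ and all $\alpha\in A$,*
$$D^{\alpha+\varepsilon}\subset D_n^{\alpha_n+\delta}\subset D_n^{\alpha_n}\subset D_n^{\alpha_n-\delta}\tag{1}$$
*and, provided that* (C3) *or* (C4) *holds,*
$$D_n^{\alpha_n-\delta}\subset D^{\alpha-\varepsilon}.\tag{2}$$

(ii) *If $P(D=\alpha)=0$ for each $\alpha\in A$, then*
$$\sup_{\alpha\in A}P\Big(\bigcup_{k\ge n}\big(D_k^{\alpha_k}\,\triangle\,D^\alpha\big)\Big)\to0\quad\text{as }n\to\infty.\tag{3}$$

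REMARKS 3.1. (i) For a single level, (3) says that $\liminf D_n^{\alpha_n}$ and $\limsup D_n^{\alpha_n}$ both equal $D^\alpha$ up to $P$-null sets. This is the sense in which the original proof obtains $D_n^{\alpha_n}\to D^\alpha$. For $A=[0,\alpha_0]$, (3) is the uniform version, and the restriction $\alpha_0<1$ is not needed. The condition $\delta\ge0$ is implicit in the original statement, since a negative $\delta$ reverses the middle inclusions.

(ii) The null sets cannot be removed; compare the discussion after Theorem 4.1 of Dyckerhoff (2016). For the Mahalanobis depth and $P=N_d(0,I)$, we have $D^1=\{0\}$ and $D_n^1=\{\bar X_n\}$, so a.s. no $D_n^1$ contains $0$. Nor do the hypotheses give Hausdorff convergence, since $D_n^{1+1/n}$ is empty.

The next example shows that (2) does not follow from (C1) and (C2).

EXAMPLE 3.1. Let $F$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$. Put $m=(x-\mu)'\Sigma^{-1}(x-\mu)$, let $a=\max_yF(\{y\})$, and define
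$$D(x;F)=\max\Big\{\frac1{1+m},\ \frac{am}{1+a^2m^2}\Big\}.$$
For all other $F$ put $D(\cdot;F)=0$. The second term is at most $1/2$. This depth is continuous in $x$ and satisfies P1, P2 (for central symmetry) and P4. When $a=0$ it is the Mahalanobis depth, and P3 holds as well.

Let $P=N_d(0,I)$, $D=D(\cdot;P)$ and $D_n=D(\cdot;\widehat F_n)$, where $\widehat F_n$ is the empirical distribution of a random sample of size $n>d$. Almost surely, $a=1/n$ for $\widehat F_n$, and its quadratic form $m_n(x)$ tends to $\|x\|^2$ uniformly on bounded sets. As the second term is at most $m_n/n$, (C1) and (C2) hold.

Now choose $x_n$ with $m_n(x_n)=n$. Then $D_n(x_n)=1/2$, while $\|x_n\|\to\infty$ and so $D(x_n)\to0$. Hence, for $\alpha_n=\alpha=1/2$, $\varepsilon=1/4$ and any $\delta\in[0,\varepsilon)$, inclusion (2) a.s. fails for all large $n$. □

REMARK 3.2. Even the literal wording of P1–P4 does not suffice, because P3 is vacuous when there is no deepest point. In Example 3.1, redefine $a=0$ for centrally symmetric $F$, and lower the value at $\mu$ to $1-a$. If $a>0$, the supremum $1$ is no longer attained, so P1–P4 now hold for every $F$ (P2 for central symmetry). For $n\ge3$, $\widehat F_n$ is a.s. not centrally symmetric, since symmetry would force $X_1+X_j=2\bar X_n$ for some $j$. Thus $D_n$ changes only by $1/n$ at $\bar X_n$, and the counterexample persists.

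The added hypothesis cannot be weakened. The following is a version of Dyckerhoff's equivalence without semicontinuity or monotonicity. It is not used in proving Theorem 3.1.

**PROPOSITION 3.1.** *Under* (C1) *and* (C2), *the following are equivalent.*

(a) *For all $\alpha\ge0$, $\alpha_n\to\alpha$ and $0\le\delta<\varepsilon$, inclusion* (2) *holds a.s. for all large $n$.*

(b) $\sup_{\mathbf R^d}|D_n-D|\to0$ *a.s.*

(c) *Condition* (C4) *holds.*

REMARKS 3.3. (i) The original proof shows by contradiction that the sample region avoids a shell $D^{\alpha-\varepsilon-\varepsilon_1}\setminus D^{\alpha-\varepsilon}$. It infers that the region lies wholly on one side of the shell, and excludes the outer side by a second contradiction. In Example 3.1 the region has points on both sides. Connectedness alone would not justify the inference, since for discontinuous $D$ the shell may be empty.

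Replacing the shell by a Euclidean sphere shortens the argument as well as repairing it. A sphere always separates, and one sphere serves all levels. The auxiliary shell and both contradictions disappear, and the uniformity in part (i) needs no extra step. Part (ii) is read from the same estimate, independently of part (i).

(ii) Dyckerhoff (2016) credits the passage from compact convergence to the inclusions to Zuo and Serfling. His depths attain their maxima and have star-shaped regions, so they satisfy (C3) when $D\not\equiv0$. The argument below dispenses with his standing assumptions that the regions be closed, star-shaped and of full dimension, and it also yields (3). This comparison is with the hypotheses and statement of his Theorem 4.4; no step-by-step comparison with the proof in his appendix is claimed.

## APPENDIX A: PROOFS

PROOF OF THEOREM 3.1. Fix an outcome at which the almost sure hypotheses hold, with (C2) holding on every ball of integer radius about the origin, and hence on every bounded set.

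Given $\eta>0$, use (C1) to choose a closed ball $B$ about the origin with $D<\eta$ on $\partial B\cup B^c$. Any larger ball also serves. For all large $n$,
$$|D_n-D|\le\eta\ \text{ on }B,\qquad|\alpha_n-\alpha|\le\eta\ \text{ on }A,\tag{A.1}$$
and therefore
$$\big|(D_n(x)-\alpha_n)-(D(x)-\alpha)\big|\le2\eta,\qquad x\in B,\ \alpha\in A.\tag{A.2}$$

(i) Take $3\eta\le\varepsilon-\delta$. Under (C3), take also $3\eta\le D(x_0)$, where $x_0$ is a fixed point of positive depth.

If $x\in D^{\alpha+\varepsilon}$, then $D(x)>\eta$, so $x\in B$, and (A.2) gives $D_n(x)-\alpha_n\ge\varepsilon-2\eta\ge\delta$. This is the first inclusion in (1). The other two hold because $\delta\ge0$.

For $\alpha\le\varepsilon$, (2) is trivial because $D\ge0$. For $\alpha>\varepsilon$ we have $\alpha_n-\delta\ge2\eta$, so $D_n^{\alpha_n-\delta}\subset D_n^{2\eta}$. We claim that
$$D_n^{2\eta}\subset B\quad\text{for all large }n.$$
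Under (C4), this holds once $B$ is chosen large enough. Under (C3), we have $x_0\in B$, and (A.1) gives $D_n(x_0)\ge2\eta$ and $D_n<2\eta$ on $\partial B$. The connected set $D_n^{2\eta}$ thus meets $B$ but not $\partial B$, and so lies in $B$.

Hence (A.2) applies to every $x\in D_n^{\alpha_n-\delta}$ and gives $D(x)-\alpha\ge-\delta-2\eta\ge-\varepsilon$, which is (2). No choice above depended on $\alpha$.

(ii) Let $\eta>0$ be arbitrary. If $x\in B$ lies in $D_n^{\alpha_n}\triangle D^\alpha$, then exactly one of $D_n(x)-\alpha_n$ and $D(x)-\alpha$ is negative. So by (A.2), for all large $n$ and all $\alpha\in A$,
$$D_n^{\alpha_n}\triangle D^\alpha\subset\{|D-\alpha|\le2\eta\}\cup B^c.$$
The right side does not depend on $n$. With $G(t)=P(D\le t)$, the upper limit of the left side of (3) is therefore at most
$$\sup_{\alpha\in A}\,[G(\alpha+3\eta)-G(\alpha-3\eta)]+P(B^c).$$
Let $B$ increase to $\mathbf R^d$, which removes the second term. Then let $\eta\to0$. Since $G$ is continuous at each point of the compact set $A$, its increments about those points tend to zero uniformly, which removes the first. □

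PROOF OF PROPOSITION 3.1. Assume (a), and take $\alpha_n=\alpha=2\eta$, $\varepsilon=\eta$ and $\delta=0$. Then a.s. $D_n^{2\eta}\subset D^\eta$ for all large $n$, so off $D^\eta$ both $D_n$ and $D$ take values in $[0,2\eta)$. The set $D^\eta$ is bounded by (C1), so (C2) applies on it. Hence $\limsup_n\sup_{\mathbf R^d}|D_n-D|\le2\eta$ a.s., and taking $\eta=1,1/2,1/3,\dots$ gives (b).

Under (b), a.s. for each $\beta>0$ the bounded set $D^{\beta/2}$ contains $D_n^\beta$ for all large $n$, which is (c). Finally, (c) implies (a) by Theorem 3.1. □

## APPENDIX B: THE ADDED CONDITIONS FOR PARTICULAR SAMPLE DEPTHS

Conditions (C3) and (C4) can often be checked without a uniform limit theorem. Definitions of the depths below are in Section 2 of Zuo and Serfling (2000b).

**B.1. Depths with convex regions.** Whenever they are defined, the sample projection, Mahalanobis, $L^p$ ($p\ge1$) and simplicial volume (exponent at least $1$) depths have the form $1/(1+O_n)$ with $O_n$ nonnegative and convex. Their regions are convex, so (C3) holds if $D\not\equiv0$.

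**B.2. Halfspace and simplicial depths.**

**PROPOSITION B.1.** *For a random sample from any $P$, the sample halfspace depth $HD_n$ and the sample simplicial depth $SD_n$ satisfy* (C4).

PROOF. Let $T_n(r)$ be the fraction of observations of norm greater than $r$, and let $\|x\|>r>0$. The closed halfspace $\{y:x'y\ge\|x\|^2\}$ contains $x$ and misses the ball $\{\|y\|\le r\}$. Every simplex containing $x$ has a vertex outside that ball. Hence
$$HD_n(x)\le T_n(r),\qquad SD_n(x)\le(d+1)T_n(r).$$
By the strong law, a.s. $T_n(r)\to P(\|X\|>r)$ for every positive integer $r$. Given $\beta>0$, choose such an $r$ with $(d+1)P(\|X\|>r)<\beta$. For all large $n$, both sample regions at level $\beta$ then lie in the ball of radius $r$. □
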